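# Local search for packing connected subgraphs of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an integer $k\ge2$. Given a graph, we want as many vertex-disjoint connected subgraphs on $k$ vertices as possible. For $k=3$ this is the problem of packing paths of length 2, which underlies the minimum test set problem with tests of size two. De Bontridder et al. asked for the limit of the worst-case ratio of local search for that problem as the size of the exchanges grows. We determine the limit for every $k$. It is exactly $2k/(k+2)$, so the answer to their question is $6/5$. The corresponding limit for arbitrary sets of size $k$ is $k/2$.

With exchanges of logarithmic size we obtain ratio $(2k+1)/(k+3)+\epsilon$, in polynomial time for fixed $k$ and $\epsilon>0$. For $k\ge5$, exchanges as large as a small power of the number of vertices still cannot beat $2k/(k+4)$. Under the Unique Games Conjecture and NP $\not\subseteq$ BPP, no polynomial time algorithm has ratio $3/2-\epsilon$ once $k$ is large enough.

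## 1 Prelude

The input of the *connected subgraph packing problem* (PC$k$) is a graph $G=(V,E)$ on $n$ vertices. A *piece* is a set of exactly $k$ vertices that induces a connected subgraph. A *packing* is a family of pairwise disjoint pieces. We look for a packing of maximum cardinality $\pi^*$.

PC2 is the matching problem, and PC3 asks for disjoint paths of length 2. [De Bontridder et al. 2002] showed that PC3 captures the minimum test set problem with at most two items per test (MTS2), and that both problems are APX-hard. They studied the heuristics $\mathrm H_t$ that repeatedly replace at most $t$ paths by a larger number of paths. With linear programs of growing complexity they found the worst-case ratios
$$3,\quad 2,\quad \tfrac95,\quad \tfrac{11}7,\quad \tfrac32\qquad(t=0,\dots,4);$$
see also [De Bontridder et al. 2021]. They left the limit of this sequence open and asked for a simpler analysis.

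PC$k$ is a special case of packing sets of size $k$. For that problem the local search ratios tend to $k/2$ [Hurkens & Schrijver 1989]. Exchanges of logarithmic size give $(k+1)/3+\epsilon$ in polynomial time [Cygan 2013, Fürer & Yu 2014]. Recent work lowers the leading coefficient to $1/4$ for large $k$ [arXiv:2612.07662], while for $k=3$ the best reported ratio is still $4/3+\epsilon$ [Tong & Xu 2026]. Using connectivity, [Casel et al. 2021] obtained ratio 3 for PC$k$, even with vertex weights and with $k$ part of the input. If $k$ is part of the input, a ratio below 2 is impossible unless P=NP, because splitting a graph into two connected halves is NP-hard [Dyer & Frieze 1985].

We show that plain local search gets below 2 for every fixed $k$. After the definitions in Section 2, we introduce our main tool in Section 3. It is a process that reshapes one packing along the edges of another, and any part of it can be carried out by a local exchange. In Section 4 we use it to prove that the ratios of $\mathrm H_t$ tend to exactly $2k/(k+2)$. In Section 5 we combine it with the techniques of [Sviridenko & Ward 2013] and [Cygan 2013] to reach $(2k+1)/(k+3)+\epsilon$. The table omits the additive $\epsilon$.

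| $k$ | 3 | 4 | 5 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| [Cygan 2013], [Casel et al. 2021] | 4/3 | 5/3 | 2 | 7/3 | 3 | 3 |
| limit of $\mathrm H_t$ (Theorem 4.1) | 6/5 | 4/3 | 10/7 | 3/2 | 8/5 | 2 |
| Theorem 5.1 | 7/6 | 9/7 | 11/8 | 13/9 | 17/11 | 2 |

Section 6 contains two lower bounds. One concerns much larger exchanges. The other, which is conditional, concerns all polynomial time algorithms. In Section 7 we return to test sets.

## 2 Packings and exchanges

Throughout, $k\ge2$ is fixed unless stated otherwise. Every connected set of at least $k$ vertices contains a piece, so we may equally well pack such sets.

Our algorithms also handle positive integer vertex weights, where the task is to pack connected sets of weight at least $k$. It suffices to attach $\min\{w,k\}-1$ leaves to each vertex of weight $w$.

**Definition 2.1** An *exchange* for a packing $\mathcal H$ removes a subfamily of $\mathcal H$ and inserts pieces so that the result is a packing. Its *size* is the number of pieces removed. It is *improving* if it inserts more pieces than it removes. A packing is *$t$-optimal* if it has no improving exchange of size at most $t$.

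An improving exchange can always be trimmed so that it gains exactly one piece. The heuristic $\mathrm H_t$ starts from the empty packing and applies improving exchanges until the packing is $t$-optimal. It runs in time $n^{O(k(t+1))}$.

Every $t$-optimal packing is a possible output. Hence the worst-case ratio $\rho_t(k)$ of $\mathrm H_t$ is the supremum of $\pi^*/|\mathcal H|$ over all graphs with $\pi^*>0$ and all $t$-optimal packings $\mathcal H$. It is nonincreasing in $t$.

## 3 Pruning a packing

Let $\mathcal H$ and $\mathcal O$ be packings. The process below depends on $\mathcal O$ and is used only in the analysis.

Call two pieces of $\mathcal H$ *neighbors* if some piece of $\mathcal O$ meets both. This defines a graph $\Gamma$ on $\mathcal H$ with degrees at most $k(k-1)$. A ball of radius $r$ in $\Gamma$ thus has at most $k^{2r}$ members.

For $J\in\mathcal H$, let $U(J)$ be the union of $J$ and the pieces of $\mathcal O$ that meet $J$. If $J\ne J'$ are not neighbors, then $U(J)\cap U(J')=\emptyset$.

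### 3.1 Skeletons and cells

Fix a spanning tree of every $J\in\mathcal H$. At each stage $i=0,1,\dots$, the piece $J$ has a *skeleton* $S_i(J)$, which is a nonempty subtree of this tree. Each skeleton vertex $v$ has a *cell* $C_i(v)$, which is a connected set containing $v$. The *region* $R_i(J)$ is the union of the cells of the vertices of $S_i(J)$. We maintain three properties.

- (a) If a skeleton vertex $v$ lies in no piece of $\mathcal O$, then $C_i(v)=\{v\}$.
- (b) If $K\in\mathcal O$ contains skeleton vertices, then their cells partition $K$.
- (c) Every region has at least $k$ vertices.

It follows that the regions of one stage are connected and pairwise disjoint, and that $R_i(J)\subseteq U(J)$.

At stage 0 the skeleton of $J$ is its whole spanning tree. We begin with singleton cells. Inside each $K\in\mathcal O$ that contains a skeleton vertex, we enlarge the cells by one adjacent vertex at a time until they partition $K$. This is possible because $K$ is connected.

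Call $J$ *active* at stage $i$ if $S_i(J)$ has at least two vertices and has a leaf $v$ with
$$|R_i(J)\setminus C_i(v)|\ge k.$$
To pass to stage $i+1$, all active pieces simultaneously delete one such leaf from their skeletons and release its cell. Let $Q_{i+1}(J)$ be what then remains of $R_i(J)$. Next, inside each $K\in\mathcal O$ that still contains a skeleton vertex, we enlarge the surviving cells as before until they partition $K$.

Surviving cells only grow, so (a)–(c) are preserved. Moreover, $Q_{i+1}(J)$ is connected, has at least $k$ vertices, and satisfies
$$Q_{i+1}(J)\subseteq R_i(J)\cap R_{i+1}(J).\tag{1}$$

### 3.2 Pruning is local

The process may change the packing everywhere. However, the stage-$i$ regions of a few pieces can be made available by changing only the pieces near them.

**Lemma 3.1** *Let $\mathcal Z\subseteq\mathcal H$ and $i\ge0$. Let $\mathcal Z^+$ consist of the pieces at distance at most $i$ from $\mathcal Z$ in $\Gamma$. There are pieces $P(J)\subseteq U(J)$, for $J\in\mathcal Z^+\setminus\mathcal Z$, such that the sets*
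$$R_i(J)\ \ (J\in\mathcal Z),\qquad P(J)\ \ (J\in\mathcal Z^+\setminus\mathcal Z),\qquad J\ \ (J\in\mathcal H\setminus\mathcal Z^+)$$
*are pairwise disjoint.*

PROOF. If $J$ has distance $d$ from $\mathcal Z$, with $1\le d\le i$, choose $P(J)$ inside $Q_{i-d+1}(J)$. By (1) and $J\subseteq R_0(J)$, the set listed for a piece $J$ at distance $d$ lies in

- $R_{i-d}(J)$ if $0\le d\le i$, and
- $R_{i-d+1}(J)$ if $1\le d\le i+1$.

Sets listed for non-neighbors are disjoint. Consider two neighbors at distances $d\le d'\le d+1$. If $d\le i$, both sets lie in regions of stage $i-d$, which are disjoint. Otherwise both sets are pieces of $\mathcal H$. □

**Lemma 3.2** *If $\mathcal H$ is $k^{2m+1}$-optimal, then at every stage $i\le m$ each $K\in\mathcal O$ contains a skeleton vertex.*

PROOF. Suppose that $K$ contains none, so that no region of stage $i$ meets $K$. Let $\mathcal Z$ consist of the at most $k$ pieces of $\mathcal H$ that meet $K$. For $J\notin\mathcal Z$ the set $U(J)$ avoids $K$. Hence all sets listed in Lemma 3.1 avoid $K$.

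Remove $\mathcal Z^+$. Insert a piece of $R_i(J)$ for each $J\in\mathcal Z$, all the pieces $P(J)$, and $K$. This is an improving exchange of size at most $k\cdot k^{2i}$, a contradiction. □

### 3.3 Counting cells

**Lemma 3.3** *Let $m\ge1$ and let $\mathcal H$ be $k^{2m+1}$-optimal. There is a stage $i<m$ at which*
$$(k+3)|\mathcal O|-|\mathcal O_2|\le\Big(2k+\frac{k^3}{m}\Big)|\mathcal H|,\tag{2}$$
*where $\mathcal O_2$ is the family of pieces of $\mathcal O$ that consist of one or two cells.*

PROOF. A skeleton loses at most $k-1$ vertices in total. Hence at some stage $i<m$ at most $k|\mathcal H|/m$ pieces are active. Fix this stage and drop the index $i$.

Give a cell $C$ the *value* $|C|+1$ if $|C|<k$, and the value $k+2$ if $|C|=k$. By Lemma 3.2 every $K\in\mathcal O$ is partitioned into cells. Their values add up to $k+2$ if $K\in\mathcal O_2$, and to at least $k+3$ otherwise. So the total value is at least the left-hand side of (2).

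We now sum the values region by region. Let $J\in\mathcal H$ have a skeleton with $z$ vertices and a region with $r$ vertices.

If $z=1$, then by (c) the only cell has size $k$. Its value is $k+2\le2k$.

If $z\ge2$ and $J$ is not active, take two leaves $u$ and $v$ of the skeleton. Then
$$r-|C(u)|\le k-1,\qquad r-|C(v)|\le k-1,\qquad |C(u)|+|C(v)|+z-2\le r.$$
Adding these gives $r+z\le2k$. Every cell of $J$ lies in $R(J)\setminus C(u)$ or in $R(J)\setminus C(v)$, and so has fewer than $k$ vertices. The region therefore has value $r+z\le 2k$.

If $J$ is active, its region has value at most $k(k+2)=2k+k^2$.

Summation over $\mathcal H$ yields (2). □

## 4 The limit of the local search ratios

The examples in the next proof are built on graphs of large girth, as are those of [Hurkens & Schrijver 1989]. For $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on $d^{O(g)}$ nodes [Erdős & Sachs 1963].

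**Theorem 4.1** *For all $k\ge2$, $m\ge1$ and $t\ge k^{2m+1}$,*
$$\frac{2k}{k+2}\le\rho_t(k)\le\frac{2k}{k+2}+\frac{k^2}{m}.$$
*In particular, $\lim_{t\to\infty}\rho_t(k)=2k/(k+2)$.*

PROOF. For the upper bound, let $\mathcal O$ be optimal and insert $|\mathcal O_2|\le|\mathcal O|$ in (2).

The lower bound is trivial for $k=2$. For $k\ge3$, take a $k$-regular graph $B$ on $N$ nodes with girth greater than $t$. Construct $G$ as follows.

- For each node $u$ of $B$, take a path $P_u$ on $k$ vertices $p_{u,e}$, one for each edge $e$ at $u$.
- For each edge $e=uv$ of $B$, take two adjacent *centers* $c_{u,e}$ and $c_{v,e}$, each with $k-2$ leaves. Join $c_{u,e}$ to $p_{u,e}$, and $c_{v,e}$ to $p_{v,e}$.

Each center forms a piece with its leaves and its neighbor on a path. These $kN$ pieces partition $V$, so $\pi^*=kN$.

Let $\mathcal H$ consist of the paths $P_u$ and, for each edge $e$, a piece $J_e$ made of both centers of $e$ and the leaves of one of them. Then $|\mathcal H|=N+kN/2$, so $\pi^*/|\mathcal H|=2k/(k+2)$. It remains to show that $\mathcal H$ is $t$-optimal.

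Consider an exchange that removes $P_u$ for $u\in W$ and $J_e$ for $e\in F$, with $|W|+|F|\le t$. We may assume that no removed piece is reinserted. A piece without a center is one of the $P_u$, so every inserted piece contains a center. Charge the piece to the edge of one of its centers. This edge lies in $F$.

An edge $e=uv$ is charged at most twice. If it is charged twice, its centers lie in different inserted pieces. A center and its leaves account for only $k-1$ vertices, so these pieces contain $p_{u,e}$ and $p_{v,e}$. Hence $u,v\in W$.

Since $W$ induces a forest in $B$, at most $|W|$ edges are charged twice. So at most $|F|+|W|$ pieces are inserted, and the exchange is not improving. □

## 5 Exchanges of logarithmic size

The pieces of $\mathcal O_2$ can be viewed as the edges of a multigraph on $\mathcal H$. If they clearly outnumber the pieces of $\mathcal H$, some small subgraph has more edges than nodes, and Lemma 3.1 turns it into an improvement.

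This use of small dense subgraphs goes back to [Berman & Fürer 1994]. The search by color coding is due to [Sviridenko & Ward 2013] and [Cygan 2013], and Lemma 5.2 adapts Cygan's tree-growing argument. We prove both tools in the form that we need.

### 5.1 Layered improvements

**Definition 5.1** A *layered improvement* of width $w$ and length $L$ consists of subfamilies $\mathcal Z_1,\dots,\mathcal Z_L$ of $\mathcal H$ and families $\mathcal X_1,\dots,\mathcal X_L$ of pieces. Each family has at most $w$ members and may be empty. With $\mathcal Z_0=\mathcal Z_{L+1}=\emptyset$, we require that

1. all pieces listed in $\mathcal X_1,\dots,\mathcal X_L$ are pairwise disjoint;
2. every piece of $\mathcal H$ that meets a piece of $\mathcal X_d$ belongs to $\mathcal Z_{d-1}\cup\mathcal Z_d\cup\mathcal Z_{d+1}$;
3. $\sum_d|\mathcal X_d|>\sum_d|\mathcal Z_d|$.

Removing all $\mathcal Z_d$ and inserting all $\mathcal X_d$ is an improving exchange, whether or not the $\mathcal Z_d$ overlap.

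**Lemma 5.1** *If a layered improvement of width $w$ and length $L$ exists, one can be found in time $2^{O(kwL)}n^{O(kw)}$.*

PROOF. Put $q=kwL$. By [Alon et al. 1995] we can construct $2^{O(q)}\log n$ colorings of $V$ with $q$ colors such that every set of at most $q$ vertices is colored injectively by one of them. For each coloring we replace condition 1 by the requirement that the inserted pieces use no color twice.

We then apply dynamic programming over $d$. A state records $\mathcal Z_d$, $\mathcal Z_{d+1}$ and the set of colors used by $\mathcal X_1,\dots,\mathcal X_d$. It stores the maximum of $\sum_{j\le d}(|\mathcal X_j|-|\mathcal Z_j|)$. A transition chooses $\mathcal X_{d+1}$ and $\mathcal Z_{d+2}$, and checks the colors and condition 2. Each step has $2^qn^{O(w)}$ states, with $n^{O(kw)}$ transitions per state. □

**Lemma 5.2** *For all $k\ge2$ and $m\ge1$ there is a number $b$ with the following property. Let $\Gamma$ be a graph on $N\ge1$ nodes with degrees less than $k^2$. Let $M$ be a multigraph on the same nodes, with degrees at most $2k$ and at least $(1+1/m)N$ edges, each of which is a loop or joins neighbors in $\Gamma$.*

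*Then $M$ has a subgraph with one more edge than nodes, whose nodes can be placed in at most $3+\log_{7/6}N$ layers of at most $b$ nodes each, so that nodes at $\Gamma$-distance at most $2m+1$ lie in equal or consecutive layers.*

PROOF. Among the nonempty subgraphs of $M$ with at least $1+1/m$ times as many edges as nodes, take one with the fewest nodes. By minimality it is connected and has no node of degree at most 1. It also has no path of $m$ nodes of degree 2, since deleting these would remove at most $m+1$ edges. Hence it arises from a multigraph $M'$ of minimum degree at least 3 by replacing each edge by a path of at most $m$ edges.

Call two nodes of $M'$ *close* if their $\Gamma$-distance is at most $4m+1$. A node is close to at most $\gamma=k^{8m+2}$ nodes. Choose an integer $\beta\ge1$ with
$$14k\gamma\,(6/7)^{\beta-1}\le 1/6.$$

Grow a tree in $M'$ from an arbitrary root on level 0. For $d=0,1,\dots$, process one by one the unprocessed edges at the nodes of level $d$.

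- If the other end is already in the tree, call the edge a *surplus edge*.
- Otherwise, if the other end is close to a tree node of level at most $d-\beta$, discard the edge. That end will never enter the tree.
- Otherwise, add the edge to the tree and put its other end on level $d+1$.

Stop at the second surplus edge. By construction, the levels of close tree nodes differ by at most $\beta$.

Suppose that levels $0,\dots,d$ have been processed without stopping, where $d\ge1$. Let $n_j$ be the number of nodes on level $j$. Let $s_j$ be the number of ends on level $j$ of the surplus edge, if there is one. Then $n_1\ge3-s_0\ge1$ and $s_0+s_d\le2$. Counting the edge ends at level $d$ gives
$$n_{d+1}\ge2n_d-s_d-2k\gamma\sum_{j\le d-\beta}n_j.$$

We claim that $n_{d+1}\ge\frac76n_d$. By induction, $n_0\le n_1\le\dots\le n_d$, and
$$s_d\le2-s_0\le\tfrac23(3-s_0)\le\tfrac23n_d,\qquad \sum_{j\le d-\beta}n_j\le7\,(6/7)^{\beta-1}n_d.$$
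So $n_{d+1}\ge(2-\frac23-\frac16)n_d$, as claimed. Consequently the process stops, and no level exceeds $2+\log_{7/6}N$.

Take the two surplus edges together with the tree paths from the root to their ends. This subgraph has one more edge than nodes, and at most four nodes per level. Replace its edges by the corresponding paths of $M$, and give each new node the larger level of the two ends of its path. Each level now has at most $6m$ nodes.

Every node is within $\Gamma$-distance $m$ of a tree node of the same level. Hence two nodes at $\Gamma$-distance at most $2m+1$ differ in level by at most $\beta$. Combine $\beta$ consecutive levels into one layer, and put $b=6m\beta$. □

### 5.2 The performance guarantee

**Algorithm 5.1**

1. *Given $m\ge1$, take $b$ from Lemma 5.2. Put $w=b\,(k^{2m+1}+k)$ and $L=3+\lceil\log_{7/6}n\rceil$.*
2. *Start with $\mathcal H=\emptyset$.*
3. *While $\mathcal H$ has a layered improvement of width $w$ and length $L$, apply one.*

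**Theorem 5.1** *For fixed $k\ge2$ and $\epsilon>0$, Algorithm 5.1 with $m=\lceil k^2/\epsilon\rceil$ runs in deterministic polynomial time and has worst-case ratio at most $\frac{2k+1}{k+3}+\epsilon$.*

PROOF. There are at most $n$ improvements, and by Lemma 5.1 each search takes polynomial time. Let $\mathcal H$ be the output and let $\mathcal O\neq\emptyset$ be optimal.

A trimmed improving exchange of size at most $k^{2m+1}$ fits in one layer. So $\mathcal H$ is nonempty and $k^{2m+1}$-optimal. Take the stage $i<m$ from Lemma 3.3.

Define a multigraph $M$ on $\mathcal H$ with one edge for each $K\in\mathcal O_2$. This edge joins the pieces whose regions contain the cells of $K$, and is a loop if there is only one such piece. Each edge of $M$ is a loop or joins neighbors in $\Gamma$, and the degrees of $M$ are at most $2k$. We show that
$$|\mathcal O_2|<(1+1/m)|\mathcal H|.\tag{3}$$

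If (3) fails, Lemma 5.2 provides a layered set $\mathcal Z\subseteq\mathcal H$ and $|\mathcal Z|+1$ pieces of $\mathcal O_2$ inside $\bigcup_{J\in\mathcal Z}R_i(J)$. Remove $\mathcal Z^+$, and insert these pieces together with the pieces $P(J)$ of Lemma 3.1. This exchange is improving. To arrange it in layers, assign *anchors* in $\mathcal Z$.

- A piece $J\in\mathcal Z^+$ is anchored at a nearest member of $\mathcal Z$.
- The piece $P(J)$ has the same anchor as $J$.
- An inserted piece of $\mathcal O_2$ is anchored at an end of its edge in $M$.

Put each piece in the layer of its anchor. An anchor serves at most $k^{2m}$ removed pieces and at most $k^{2m}+k$ inserted pieces, so the width is at most $w$.

Each inserted piece lies in $U(J)$ for some $J$ within distance $i$ of its anchor. If it meets $J'\in\mathcal H$, then $J'\in\mathcal Z^+$, and $J'$ is $J$ or a neighbor of $J$. The two anchors are therefore at distance at most $2i+1$, and lie in equal or consecutive layers. We have found a layered improvement, contrary to termination. This proves (3).

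Inserting (3) in (2) gives
$$\frac{|\mathcal O|}{|\mathcal H|}\le\frac{2k+1}{k+3}+\frac{k^3+1}{m(k+3)}\le\frac{2k+1}{k+3}+\epsilon.\qquad\square$$

## 6 Lower bounds

### 6.1 Large exchanges

Both guarantees above have the form $2-\Theta(1/k)$. Much larger exchanges do not change this. For set packing, bounds of this kind are due to [Sviridenko & Ward 2013] and [Fürer & Yu 2014].

**Theorem 6.1** *For every $k\ge5$ there are $\delta>0$ and arbitrarily large graphs with an $n^\delta$-optimal packing $\mathcal H$ such that $\pi^*/|\mathcal H|=2k/(k+4)$.*

PROOF. Take the bipartite double cover of a $4k$-regular graph of girth at least $g$ on $k^{O(g)}$ nodes. Split its left nodes into nodes of degree 4, and its right nodes into nodes of degree $k$. The resulting graph $B$ has girth at least $g$. If it has $N$ left nodes, it has $4N/k$ right nodes.

The graph $G$ has one vertex, called a *port*, for each edge of $B$. The $k$ ports of a right node $u$ form a star $T_u$, whose middle vertex we call a *hub*. For each left node take two adjacent *centers*, each with $k-3$ leaves. Join one center to two of the four ports of that node, and the other center to the other two.

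Each center forms a *standard piece* with its leaves and its two ports. These pieces partition $V$, so $\pi^*=2N$. Let $\mathcal H$ consist of the stars $T_u$ and, for each left node, a piece made of both its centers and $k-2$ of their leaves. Then $\mathcal H$ has one piece per node of $B$, and the ratio is $2k/(k+4)$.

Consider an improving exchange. Charge each inserted piece that contains a hub to the right node of one of its hubs. Any other inserted piece is standard or contains both centers of one left node. Charge it to its left node. Only nodes whose pieces were removed are charged, and a right node is charged at most once. Define the following sets of nodes.

- $A_j$, for $j=1,2$: the left nodes charged for exactly $j$ standard pieces.
- $A_0$: the uncharged left nodes whose pieces were removed.
- $W$: the right nodes with a port in a standard piece that is charged to a left node.
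- $W_1$ and $W_0$: the charged and the uncharged members of $W$.

Write $a_j=|A_j|$ and $w_j=|W_j|$. Only the nodes of $A_2$ are charged twice. Since the exchange is improving,
$$a_2>a_0+w_0.$$

The piece charged to $u\in W_1$ does not contain all of $T_u$. It therefore contains a port of $u$ together with the adjacent center. Different nodes $u$ give different centers. These centers belong to nodes of $A_1\cup A_0$, with at most one for each node of $A_1$. Hence $w_1\le a_1+2a_0$.

Let the subgraph of $B$ induced by $A_0\cup A_1\cup A_2\cup W$ have $v$ nodes and $e$ edges. The ports in the standard pieces counted above and the ports just found are distinct, so $e\ge4a_2+2a_1+w_1$. It follows that
$$v\le a_2+2a_1+3(a_0+w_0)\le4a_2+2a_1$$
and
$$e-v\ge3a_2+a_1-a_0-w_0>2a_2+a_1\ge v/2.$$

A graph of average degree at least 3 and girth at least $g$ has at least $2^{(g-2)/2}$ nodes [Alon et al. 2002]. All $v$ nodes correspond to removed pieces, and $n=k^{O(g)}$. So for large $g$ the size of the exchange exceeds $n^\delta$, for some $\delta>0$ that depends only on $k$. □

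### 6.2 Hardness of approximation

**Lemma 6.1** *A polynomial time algorithm for PC$k$ with ratio $\rho$ yields one with ratio $4-3/\rho$ for minimum vertex cover in graphs of maximum degree at most $k/2$.*

PROOF. Let the given graph have $N$ nodes and a minimum vertex cover of size $\tau$. By [Nemhauser & Trotter 1975], it suffices to achieve the ratio on graphs with $N\le2\tau$. Their reduction passes to an induced subgraph, so it keeps the degree bound. By taking two disjoint copies and keeping the better of the two covers, we may also assume that $\tau$ is even.

Create a hub for each node $v$, and attach $k-1-\deg(v)$ leaves to it. For each edge create a vertex adjacent to the hubs of its two ends. Make all hubs mutually adjacent.

Every piece contains a hub. A piece with only one hub must contain all leaves and all edge vertices adjacent to that hub. In a packing, the pieces with one hub therefore correspond to an independent set. If the packing has $\pi$ pieces, at least $2\pi-N$ of them have one hub. So we obtain a vertex cover of size at most $2N-2\pi$.

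Conversely, a maximum independent set gives $N-\tau$ disjoint pieces. Any two of the other hubs, with their leaves, form a connected set of at least $k$ vertices. Hence $\pi^*\ge N-\tau/2$, and the cover that we find has size at most
$$2N-\frac{2N-\tau}{\rho}=2N\Big(1-\frac1\rho\Big)+\frac\tau\rho\le\Big(4-\frac3\rho\Big)\tau.\qquad\square$$

**Theorem 6.2** *Assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. For every $\epsilon>0$ there is a $k_0$ such that, for every fixed $k\ge k_0$, no polynomial time algorithm for PC$k$ has ratio $3/2-\epsilon$.*

PROOF. Under these assumptions, for every $\eta>0$ there is a $d$ such that vertex cover in graphs of maximum degree $d$ cannot be approximated within $2-\eta$ in polynomial time [Austrin et al. 2011]. For $\rho=3/2-\epsilon\ge1$ we have $4-3/\rho=2-\eta$ with $\eta>0$. Apply Lemma 6.1 with $k_0=2d$. □

## 7 Forests and test sets

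In the *constrained forest problem* we seek a cheapest spanning forest in which every tree has at least $k$ vertices. For arbitrary nonnegative edge costs, [Couëtoux et al. 2015] give ratio $3/2$. With unit costs the problem is APX-hard for each $k\ge3$ [Bazgan et al. 2011].

**Corollary 7.1** *For fixed $k\ge2$ and $\epsilon>0$, the constrained forest problem with unit costs has a polynomial time algorithm with ratio*
$$1+\frac{k-2}{(k-1)(2k+1)}+\epsilon.$$
*Ratio $29/27+\epsilon$ can be achieved for unit costs even if $k$ is part of the input.*

PROOF. In a feasible instance, a maximal packing of size $\pi$ meets every component of $G$. It therefore extends to a feasible forest with $n-\pi$ edges. Each tree of a feasible forest contains a piece, so the optimum is $n-\pi^*$.

Since $n\ge k\pi^*$, ratio $\rho$ for packing gives ratio $1+(1-1/\rho)/(k-1)$ for forests. Now apply Theorem 5.1. The fraction in the statement is at most $2/27$, because $(k-4)(4k-13)\ge0$ for integers $k$. For $k\ge15$, every feasible forest already has ratio at most $k/(k-1)<29/27$. □

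In MTS2 the items are the vertices of a graph and the tests are its edges. [De Bontridder et al. 2002, Lemmas 5.3–5.5] work with packings of paths that leave at least one vertex uncovered. They extend a maximal such packing of size $\pi$ to a test set of size $n-1-\pi$. They also show that ratio $\rho$ for packing gives ratio $(3\rho-1)/(2\rho)$ for test sets.

**Corollary 7.2** *The worst-case ratios of the path packing heuristics of De Bontridder et al. tend to $6/5$. Those of the resulting test set heuristics tend to $13/12$.*

PROOF. A local optimum under the side condition either has the largest size that the condition permits, or is $t$-optimal in our sense. So the upper bounds follow from Theorem 4.1.

For the lower bounds, add an isolated vertex to the example of Theorem 4.1 with $k=3$. The two packings have sizes $3N$ and $5N/2$. The corresponding test sets have sizes $6N$ and $13N/2$. □

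## 8 Postlude

Theorem 4.1 identifies the difference between packing paths and packing triangles that De Bontridder et al. observed. A connected piece can keep some of its own edges and borrow others from an optimal packing. Once it has given up every leaf that it can spare, a region with $z\ge2$ cells has at most $2k-z$ vertices. This one inequality replaces their linear programs in the limit, although it does not give the exact ratios for finite $t$.

We have not determined the best ratio attainable in polynomial time. Under the assumptions of Theorem 6.2, it lies between $3/2-o(1)$ and $2-5/(k+3)$ for large fixed $k$. By Theorem 6.1, a guarantee of $2-\eta$, with $\eta>0$ independent of $k$, cannot follow from optimality under improving exchanges of size $n^{o(1)}$ alone. Finally, the exponents in our running times grow rapidly with $k$ and $1/\epsilon$, and we have not tried to reduce them.

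## References

[1] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics 18*, 2002, 53–57.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM 42*, 1995, 844–856.

[3] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing 7*, 2011, 27–43.

[4] C. Bazgan, B. Couëtoux, and Zs. Tuza. Complexity and approximation of the constrained forest problem. *Theoretical Computer Science 412*, 2011.

[5] P. Berman and M. Fürer. Approximating maximum independent set in bounded degree graphs. In *Proceedings of SODA*, 1994, 365–371.

[6] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif. Balanced crown decomposition for connectivity constraints. In *Proceedings of ESA*, 2021. arXiv:2011.04528.

[7] B. Couëtoux, J.M. Davis, and D.P. Williamson. A 3/2-approximation algorithm for some minimum-cost graph problems. *Mathematical Programming 150*, 2015, 19–34.

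[8] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proceedings of FOCS*, 2013, 509–518.

[9] K.M.J. De Bontridder, B.V. Halldórsson, M.M. Halldórsson, C.A.J. Hurkens, J.K. Lenstra, R. Ravi, and L. Stougie. *Approximation algorithms for the minimum test set problem.* Technical Report ALCOMFT-TR-02-80, 2002.

[10] K.M.J. De Bontridder, B.V. Halldórsson, M.M. Halldórsson, C.A.J. Hurkens, J.K. Lenstra, R. Ravi, and L. Stougie. Local improvement algorithms for a path packing problem: a performance analysis based on linear programming. *Operations Research Letters 49*, 2021, 62–68.

[11] M.E. Dyer and A.M. Frieze. On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics 10*, 1985, 139–153.

[12] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe 12*, 1963, 251–257.

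[13] M. Fürer and H. Yu. Approximating the $k$-set packing problem by local improvements. In *Proceedings of ISCO*, 2014. arXiv:1307.2262.

[14] C.A.J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics 2*, 1989, 68–72.

[15] G.L. Nemhauser and L.E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming 8*, 1975, 232–248.

[16] M. Sviridenko and J. Ward. Large neighborhood local search for the maximum set packing problem. In *Proceedings of ICALP*, 2013. arXiv:1302.4347.

[17] W. Tong and Y. Xu. Breaking the $\sqrt3$ barrier for maximum weighted 3-set packing. arXiv:2610.10036, 2026.

[18] *Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection.* arXiv:2612.07662, 2026.
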